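# Projection Paths for Nested CVaR Constraints Have $m^{\Theta(\log m)}$ Segments in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection onto a conditional value-at-risk (CVaR) constraint with $m$ equally likely scenarios can be found by following a piecewise linear path with at most $m$ segments. We show that when CVaR is nested over a scenario tree, the worst-case number of segments is $m^{\Theta(\log m)}$. The upper bound holds for all trees, probabilities, and diagonally weighted Euclidean norms. The lower bound holds at every fixed CVaR level, in both the Euclidean and the probability-weighted norm, on unbalanced binary trees with unequal probabilities. With equally likely scenarios and level $1/2$, two stages already give $\Omega(m^2)$ segments. These results limit path following and explicit dynamic programming; a single projection can still be computed in polynomial time. They also show that a constrained linear-quadratic control problem with one state and one input can have a value function with superpolynomially many pieces in the horizon.

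## 1 Introduction

Operator splitting is attractive for risk-constrained optimization when the projection onto the risk constraint is cheap. For CVaR, Luxenberg, Pérez-Piñeiro, Diamond, and Boyd [1] compute this projection by lowering the largest losses until the constraint holds. Their algorithm changes direction only when two losses become tied. Ties never break, so it finishes within $m$ steps.

In multistage problems, CVaR is commonly applied recursively along a scenario tree. The path traced by the algorithm of [1] is still defined in this setting, and it is still piecewise linear. The cost of extending the algorithm therefore depends on how many segments the path can have.

We determine the worst case, up to a constant factor in the exponent. First, we construct unbalanced binary trees with unequal probabilities on which the path has $m^{\Omega(\log m)}$ segments. No method that visits the segments one at a time can therefore run in polynomial time on general trees. Second, we prove that the path never has more than $m^{O(\log m)}$ segments.

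### 1.1 Nested CVaR

A *scenario tree* is a rooted tree with $m\ge2$ leaves in which every internal node has at least two children. Each child $c$ has a conditional probability $p_c>0$. Given losses $z\in\mathbf R^m$, set $R_i(z)=z_i$ at each leaf $i$. At an internal node $u$, set

$$
R_u(z)=\max\Big\{\sum_c\omega_cR_c(z)\ \Big|\ \sum_c\omega_c=1,\ \ \alpha_c\le\omega_c\le\gamma_c\Big\},
$$

where $c$ ranges over the children of $u$. We call $\omega_c$ the *share* of $c$, and write $R$ for the function at the root.

With $\alpha_c=0$ and $\gamma_c=p_c/(1-\beta)$, this maximum is the dual form of CVaR at level $\beta\in(0,1)$, and $R$ is the *nested CVaR* [4, 5]. Our upper bound allows any bounds that satisfy

$$
0\le\alpha_c<\gamma_c,\qquad \sum_c\alpha_c<1<\sum_c\gamma_c \tag{1}
$$

at every node. This covers node-dependent levels and mixtures of the mean and CVaR.

### 1.2 The projection path

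Given values $v\in\mathbf R^m$ and weights $w_i>0$, consider the problem

$$
\begin{array}{ll}
\text{minimize}&\sum_i w_i(z_i-v_i)^2\\
\text{subject to}&R(z)\le\kappa .
\end{array}\tag{2}
$$

The *Euclidean norm* has $w_i=1$. In the *probability-weighted norm*, $w_i$ is the probability of leaf $i$.

As $\kappa$ decreases from $R(v)$ to $-\infty$, the solution traces a polygonal curve, the *projection path*. Let $N$ be its number of segments. For one stage with equal probabilities and weights, the decrease steps of [1] traverse these segments. Logarithms are in base two.

**Theorem 1 (lower bound).** *Fix $\beta\in(0,1)$. For every large $m$, there are a binary scenario tree with $m$ leaves, conditional probabilities, and values $v$ for which the Euclidean projection path of nested CVaR at level $\beta$ has*

$$
N\ge m^{\frac14\log m-O(1)}.
$$

*The same holds for the probability-weighted norm with $1/16$ in place of $1/4$. If $\beta$ is rational, the data can be taken rational, with bit length polynomial in $m$.*

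**Theorem 2 (upper bound).** *There is an absolute constant $C$ such that $N\le m^{C\log m}$ for every scenario tree, all bounds satisfying (1), all positive weights, and all $v$.*

The trees in Theorem 1 are deep, but the linear bound already fails at depth two.

**Proposition 3.** *For $\beta=1/2$, there are two-stage trees with equally likely scenarios whose Euclidean projection paths have $\Omega(m^2)$ segments.*

### 1.3 Related work

The closest results are the linear step bounds for one stage in [1] and in the concurrent work of Roth and Cui [2]. Pan and Yan [3] later gave a one-stage method that avoids sorting. Sopasakis, Schuurmans, and Patrinos [6] handle nested risk constraints by conic reformulation. For the nested projection path, we know of no earlier bound other than the exponential one obtained by counting active sets.

General parametric quadratic programs, including support vector machines and the lasso, can have exponentially long paths [7, 8]. A quasi-polynomial answer is known for parametric shortest paths, by results of Gusfield [9] and Carstensen [10].

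Our upper bound combines a halving argument in the spirit of Gusfield's with heavy paths [11]. Our lower bound multiplies oscillations by composing sawtooth functions, as in Telgarsky [12]. The maps available to us are invertible, so we also recursively undo earlier steps, an idea from reversible computation [13].

### 1.4 Outline

In §2 we express the projection as a flow problem and prove Proposition 3. We prove Theorem 1 in §3 and Theorem 2 in §4. In §5 we give a consequence for explicit control and discuss the remaining cases.

## 2 Projection preliminaries

### 2.1 Flow formulation

A *flow* assigns a number $y_u\ge0$ to each node, with

$$
y_u=\sum_c y_c,\qquad \alpha_cy_u\le y_c\le\gamma_cy_u
$$

at internal nodes. Its *total* is the number at the root. By induction on the tree, $R(z)$ is the maximum of $\sum_i y_iz_i$ over flows of total one.

Let $y(\lambda)$ be the flow of total $\lambda$ that minimizes

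$$
\sum_i\Big(\frac{y_i^2}{2w_i}-v_iy_i\Big), \tag{3}
$$

and put $z_i=v_i-y_i/w_i$. For $\lambda>0$, optimality says that $\sum_i y_iz_i=\lambda R(z)$. Hence every $z'$ with $R(z')\le R(z)$ satisfies

$$
\sum_iw_i(v_i-z_i)(z_i'-z_i)=\sum_i y_i(z'_i-z_i)\le0.
$$

So $z$ solves (2) with $\kappa=R(z)$.

As $\lambda$ runs from $0$ to $\infty$, this value of $\kappa$ moves continuously from $R(v)$ to $-\infty$. Since $\lambda=\sum_i y_i$ is an affine function of $z$, the number $N$ is the number of affine pieces of $y(\lambda)$.

### 2.2 Optimality conditions

Let $V_u(y)$ be the minimum cost (3) in the subtree of $u$ when its inflow is $y$. This function is strictly convex and piecewise quadratic, and it satisfies

$$
V_u(y)=\min_\omega\sum_cV_c(\omega_cy).
$$

For $y>0$ the minimizing shares are unique. By induction and the envelope theorem, the *marginal cost* $P_u=V_u'$ exists and is given by

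$$
P_i(y)=\frac y{w_i}-v_i,\qquad P_u(y)=\sum_c\omega_cP_c(y_c),\quad y_c=\omega_cy. \tag{4}
$$

The root's marginal cost is affine on each segment of the path, so its number of pieces is a lower bound on $N$.

The *status* of a child is *low* if $\omega_c=\alpha_c$, *high* if $\omega_c=\gamma_c$, and *free* otherwise. A feasible allocation is optimal if and only if there is a *threshold* $\theta$ such that

$$
P_c(y_c)\ge\theta\ \text{ (low)},\qquad P_c(y_c)=\theta\ \text{ (free)},\qquad P_c(y_c)\le\theta\ \text{ (high)}. \tag{5}
$$

These statuses correspond to the unaltered, tied, and untied entries in [1].

Our constructions use only a bounded range of flows. A *dummy* leaf is one whose value is so negative that it receives no flow in this range.

### 2.3 A two-stage example

We now prove Proposition 3. Let $n$ be even and $k=2n+1$. The root has $2k$ equally likely children, each with four equally likely leaves, so $m=16n+8$.

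A child of *type* $(g,v)$, with $g\in\{2,3\}$, has $g$ leaves of value $v$, and its other leaves are dummies. Its marginal cost is $y/g-v$. At total flow $\lambda=3kt$, it receives $\min\{3t,\ g(\theta+v)_+\}$. We use the following children:

- one of type $(2,1/2)$;
- one of type $(2,-2i)$ for each odd $i\le n$;
- two of type $(2,i)$ for each even $i$ with $2\le i\le n$;
- $n$ *probes* of type $(3,v)$, with distinct values $v\in(0,\epsilon)$.

The remaining children have only dummy leaves.

If we set $\theta=t$ and replace the probe values by zero, the allocated flow minus $\lambda$ is

$$
-(t-1)_+-2\sum_{i=1}^n(-1)^i(t-2i)_+ .
$$

At $t=2i$ this equals $(-1)^i$. The allocated flow is continuous in all its arguments and nondecreasing in $\theta$. So for small $\epsilon$, the true threshold exceeds $t$ near $t=2i$ when $i$ is odd, and is below $t-\epsilon$ when $i$ is even. All probes are high in the first case, and none is high in the second.

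Traverse an interval $[2i,2i+2]$, where $1\le i<n$, from the end at which the probes are high. Each probe gives a breakpoint where it first leaves its bound. These breakpoints are distinct, because the flows of two free probes differ by a nonzero constant. Thus $N\ge n(n-1)$. ∎

## 3 Lower bound construction

### 3.1 Motivation

Placing a new stage above a subtree transforms the graph of its marginal cost by a piecewise affine map of the plane. We will see that, up to an affine change of coordinates, this map is a shear with one kink.

We first find a short composition of such shears that bends a segment many times. We then realize it by a tree with weighted leaves, and finally remove the weights.

### 3.2 Folding the plane

Fix $\eta\in(0,1]$. A *fold* is a map of $\mathbf R^2$ that keeps one coordinate $\xi_j$ and changes the other by

$$
\xi_i\leftarrow\xi_i\pm\eta|\xi_j-\tau|+\tau'.
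$$

A fold is 2-Lipschitz, and its inverse is a fold. On each side of its *kink* $\xi_j=\tau$, it is affine with determinant one.

**Lemma 4.** *For every $n\ge1$, there is a composition of $L=4^n$ folds that maps the segment $\{(t,0)\mid0\le t\le2^n\}$ to an arc with at least $2^{n^2}$ corners. If $\eta$ is rational with $O(\log L)$ bits, the parameters of the folds are rational with bit length polynomial in $L$.*

*Proof.* Put $k=2^n$ and define the sawtooth

$$
\zeta(x)=\eta\Big(\sum_{l=0}^k(-1)^l|x-l|-\frac{k+1}2\Big).
$$

It vanishes at $1/2,3/2,\ldots,k-1/2$, with slope $\pm\eta$ at each of these points.

For $s=1,\ldots,n$, we construct a composition $G_s$ of $(2^s-1)(k+1)$ folds, a number $\mu_s>0$, and $k^s$ points $t\in(0,k)$ called *crossings*. At each crossing:

- the second coordinate of $G_s(t,0)$ vanishes, and its derivative in $t$ is $\pm\eta^{2^s-1}$;
- every fold of $G_s$ is evaluated at distance at least $\mu_s$ from its kink.

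We start with $G_1(\xi)=(\xi_1,\xi_2+\zeta(\xi_1))$ and $\mu_1=1/2$. Given $G_s$, put

$$
\varrho=2^{-L}\mu_s/2,\qquad \epsilon=\varrho\,\eta^{2^s-1}/(2k),
$$

and define

$$
Z(\xi)=\big(\xi_1+\epsilon\zeta(\xi_2/\epsilon),\ \xi_2\big),\qquad G_{s+1}=G_s^{-1}\circ Z\circ G_s .
$$

The map $Z$ consists of $k+1$ folds, so $G_{s+1}$ has the required length.

Let $t_0$ be a crossing of $G_s$, with derivative $c$. On the disc of radius $\varrho$ about $(t_0,0)$, every fold stays at distance at least $\mu_s/2$ from its kink. So $G_s$ is affine there. Its Jacobian $J$ has determinant one and $J_{21}=c$, and therefore the second coordinate of $J^{-1}e_1$ is $-c$.

Consider the $k$ points

$$
t=t_0+\epsilon(l-1/2)/c,\qquad l=1,\ldots,k.
$$

They lie within $\varrho/2$ of $t_0$, and $Z$ fixes their images $G_s(t,0)$. Near each of them, the second coordinate of $G_{s+1}(t,0)$ is

$$
-c\,\epsilon\,\zeta\big(c(t-t_0)/\epsilon\big).
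$$

This vanishes at the point, with derivative $\pm\eta c^2=\pm\eta^{2^{s+1}-1}$. The folds of $G_s^{-1}$ retrace those of $G_s$, so we may take $\mu_{s+1}=\epsilon/2$.

The new points stay in $(0,k)$, since $0$ and $k$ are kinks of $G_1$. Each disc contains only one old crossing, so different old crossings give different new ones. This completes the induction.

The map $G_n$ has $4^n-1$ folds and $2^{n^2}$ crossings. Follow it by the fold $\xi_1\leftarrow\xi_1+\eta|\xi_2|$. At a crossing with tangent $(c',c)$, the one-sided tangents become $(c'\pm\eta|c|,\,c)$. They are not parallel, because $c\ne0$. ∎

### 3.3 Adding one stage

Consider a binary node whose children are a subtree and a leaf of weight $w$ and value $v$. Choose $r>0$ and put $\omega=r/(1+r)$. We give the leaf one of two conditional probabilities:

- *Type $+$:* $p=(1-\beta)\omega$. Then $\omega$ is the largest feasible share of the leaf.
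- *Type $-$:* $p=1-(1-\beta)(1-\omega)$. Then $\omega$ is its smallest feasible share.

In both cases $p\ne\omega$, and all shares between $p$ and $\omega$ are feasible.

Let $(y,\pi)$ lie on the graph of the subtree's marginal cost. Put

$$
h=w(\pi+v)-ry,\qquad h^\pm=(h\pm|h|)/2,\qquad x=w(\pi+v)-h^\pm,
$$

where the sign is the type of the node. Send flow $y$ to the subtree and $x$ to the leaf. Then $x$ is on the feasible side of $ry$, and $|x-ry|\le|h|$. So the allocation is feasible when $y$ is large enough relative to $|h|$.

It is then also optimal. The leaf's marginal cost is $\pi-h^\pm/w$. This equals $\pi$ unless $x=ry$, in which case the difference has the sign required at that end of the feasible interval.

By (4), the graph of the parent's marginal cost therefore contains the point

$$
\begin{bmatrix}y'\\ \pi'\end{bmatrix}
=U_w\left(\begin{bmatrix}y\\ \pi\end{bmatrix}-\frac{h^\pm}{1+r}\begin{bmatrix}1\\ r/w\end{bmatrix}\right)+\begin{bmatrix}wv\\0\end{bmatrix},
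\qquad U_w=\begin{bmatrix}1&w\\0&1\end{bmatrix}. \tag{6}
$$

### 3.4 Building the chain

Let $M=C_0L$, where $C_0$ is a large absolute integer constant. Apply Lemma 4 with $\eta=7/(2M)$. We build a chain of $L$ stages, one for each fold.

**Construction state.** We maintain a matrix $B$ with $\det B=M$ and a vector $o$. For $t\in[0,2^n]$, let $\xi$ be the image of $(t,0)$ under the folds processed so far. The invariant is that $B\xi+o$ lies on the graph of the current root's marginal cost.

**First step.** We start from a leaf of weight $M$ and value zero, with

$$
B_0=\begin{bmatrix}M&M\\1&2\end{bmatrix},\qquad o=\begin{bmatrix}MY\\Y\end{bmatrix}.
$$

The large number $Y$ is chosen in §3.5.

**General step.** Suppose the next fold changes $\xi_i$ and has kink $\xi_j=\tau$. Let $(a,b)$ be column $i$ of $B$. Put $\sigma=1$ if $i=1$, and $\sigma=-1$ if $i=2$. We add a stage with

$$
w=\frac{7a^2}{M^2-7ab},\qquad r=\frac{wb}a . \tag{7}
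$$

Then $(1,r/w)=Be_i/a$ and $h=(w/a)(a\pi-by)+wv$. Since $\det B=M$, we can choose $v$ so that

$$
h=\sigma\frac{wM}a(\xi_j-\tau). \tag{8}
$$

The choice (7) gives $wM/(a(a+wb))=2\eta$. So the subtraction inside the parentheses in (6) amounts to

$$
\xi_i\leftarrow\xi_i-\eta\sigma(\xi_j-\tau)\mp\eta|\xi_j-\tau| .
$$

We choose the type of the stage to match the sign of the fold. The linear term is absorbed by the update

$$
B\leftarrow U_wB(I-\eta\sigma e_ie_j^T),
$$

and the constant terms are absorbed in $o$. This preserves the determinant and the invariant.

### 3.5 Correctness

We must check that $w$ and $r$ are positive, and that the allocations are feasible.

Suppose that all weights chosen by (7) so far lie in $(32/5,8)$, and let $W\le8L$ be their sum. Then

$$
B=U_WB_0(I+E),\qquad \|E\|\le(1+\eta)^L-1=O(1/C_0).
$$

So both entries in the first row of $B$ are $M(1+O(1/C_0))$, and the second row is $(1,2)+O(1/C_0)$. The next weight is therefore $7+O(1/C_0)$. For large $C_0$, it lies in $(32/5,8)$, and $r$ is positive and of order $1/M$.

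The numbers $w$ and $r$ do not depend on $Y$. By (8), $h$ does not depend on $Y$ either, and it is bounded for $t\in[0,2^n]$. The initial flow is at least $MY$, and each stage has $y'\ge y-|h|$. So all the allocations are feasible once $Y$ is large.

The graph of the root's marginal cost now contains an invertible affine image of the arc in Lemma 4. It therefore has at least $2^{n^2}$ breakpoints.

### 3.6 Removing the weights

**Euclidean norm.** We replace a leaf of weight $w$ by a binary tree of unit-weight leaves that splits its inflow in fixed proportions $q_l>0$, where

$$
\sum_lq_l=1,\qquad \sum_lq_l^2=1/w.
$$

To force these proportions, work from the bottom up. At each node, choose the probabilities so that the desired share of the left child is its upper bound. Then add a large constant to all values in the left subtree, which makes that bound active throughout the range of flows in use.

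By (4), the resulting marginal cost is $y/w-\sum_lq_lv_l$. A common shift of the values makes it equal to that of the original leaf.

For $w=M$, take $M$ equal proportions. For rational $w\in(32/5,8)$, Lagrange's four-square theorem gives rationals $a_1,\ldots,a_4$ with

$$
\sum_la_l^2=\tfrac12\big(1/w-1/8\big)<1/64.
$$

The eight proportions $1/8\pm a_l$ then have the required properties.

**Probability-weighted norm.** A *wrapper* is a binary node in which one child has conditional probability in $[1-\beta,1)$ and the other is a dummy leaf. It passes all its flow to the first child, while reducing that child's probability by any chosen factor in $[1-\beta,1)$.

For fixed $\beta$, every leaf of the chain has probability at least $2^{-O(L)}$. So with $O(L)$ wrappers above each leaf, we can make these probabilities equal to $\delta w_i$, for a common $\delta=2^{-O(L)}$. Scaling all weights by $\delta$ does not change the projection path.

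### 3.7 Complexity

**Number of leaves.** The Euclidean construction has $M+8L=O(4^n)$ leaves. The probability-weighted construction has $O(L^2)=O(16^n)$ leaves. Given $m$, take the largest $n$ that fits, and pad with wrappers at the root. Then $n=\frac12\log m-O(1)$ or $n=\frac14\log m-O(1)$, respectively. The inequality $N\ge2^{n^2}$ gives both bounds in Theorem 1.

**Bit length.** The entries of $B_0(I+E)$ have $O(L\log L)$ bits. Write its relevant column as $(a_0,b)$, so that $a=a_0+Wb$. Then (7) is equivalent to

$$
\frac1{a_0+(W+w)b}=\frac1{a_0+Wb}-\frac{7b}{M^2}.
$$

Each stage thus updates $W$ by a linear-fractional map whose coefficients have polynomial length. Bit lengths add under composition of such maps, so all weights have polynomial length.

The same argument applies to the affine recursion for $o$ and $v$. The number $Y$, the probabilities, and the numbers in §3.6 can then also be chosen with polynomial length when $\beta$ is rational. This completes the proof of Theorem 1. ∎

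## 4 Upper bound

We call the share bounds *regular* if they satisfy (1), every $\alpha_c$ is positive, and no choice of one bound for each child of a node sums to one.

It suffices to prove Theorem 2 for regular bounds. Any bounds satisfying (1) are limits of regular ones, and the feasible share sets converge, so $y(\lambda)$ converges pointwise. Each breakpoint of the limit is witnessed by three nearby values of $\lambda$ on which it is not affine. These witnesses persist under small perturbations.

With regular bounds, every node has a free child, so its threshold is unique.

A *curve* is a continuous, strictly increasing, piecewise affine function on $(0,\infty)$ with finitely many pieces. We write $|P|$ for the number of pieces of a curve $P$. The conditions (4) and (5) define an allocation and a marginal cost for a node whenever its children are assigned curves. Below, intervals may be single points.

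### 4.1 A single node

We repeatedly use the following observation.

**Interpolation.** Suppose that two inflows give the same statuses, and that each $P_c$ is affine between the two corresponding values of $y_c$. Interpolating the allocations and thresholds preserves (5). So the statuses are constant between the two inflows, and the allocation, threshold, and marginal cost are affine there. For the marginal cost, this follows by writing (4) as

$$
P(y)=(1-s)\theta+\sum_{c\text{ not free}}\omega_cP_c(\omega_cy),
\qquad s=\sum_{c\text{ not free}}\omega_c<1. \tag{9}
$$

**Lemma 5.** *Suppose a node has $d\ge1$ children, whose curves have $S$ pieces in total. Then $\theta$, the child flows $y_c$, and $P$ are curves as functions of the inflow. There is a partition of $(0,\infty)$ into $O(d^2S)$ intervals on which they are affine and the statuses are constant.*

*Proof.* These functions are continuous because the allocation and threshold are unique. By interpolation, they are piecewise affine. On an interval of constant statuses, the free children have common marginal cost $\theta$ and total flow $(1-s)y$. So $\theta$ and every $y_c$ are strictly increasing, and so is $P$ by (9).

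Cut $(0,\infty)$ wherever $\alpha_cy$, $\gamma_cy$, or $y_c$ meets a breakpoint of $P_c$. There are at most $3S$ cuts. Between consecutive cuts, the statuses are determined by the position of $(y,\theta)$ relative to the $2d$ lines

$$
\theta=P_c(\alpha_cy),\qquad \theta=P_c(\gamma_cy).
$$

Their arrangement has $O(d^2)$ faces, so there are $O(d^2)$ status vectors. Each occupies an interval, by interpolation. ∎

Applying this lemma at every level gives only an exponential bound on deep trees. To do better, we detect status changes by comparing curves.

### 4.2 Test curves

**Lemma 6.** *Consider a node with $d\ge2$ children and a distinguished child $c$. Fix the curves of the other children, with $S$ pieces in total.*

*(a) Suppose that replacing $P_c$ by a curve $\tilde P_c$ changes the node's marginal cost from $P$ to $\tilde P$. Then, with $y_c$ the original allocation at inflow $y$,*

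$$
\operatorname{sign}\big(\tilde P(y)-P(y)\big)=\operatorname{sign}\big(\tilde P_c(y_c)-P_c(y_c)\big).
$$

*(b) There are at most $2d$ test curves $H$, each with $O(d^3S)$ pieces, and a partition of $(0,\infty)$ into $O(d^2S)$ intervals, all independent of $P_c$, with the following property. The statuses at inflow $y$ are determined by the signs of $P(y)-H(y)$ and the interval containing $y$.*

*Proof.* Consider the auxiliary allocation problem in which $c$ has constant marginal cost $\pi$. Its solution is unique, because the other children's costs are strictly convex. Let $A(y,\pi)$ be the flow to $c$, and let $\Phi(y,\pi)$ be the node's marginal cost. Both are continuous, and $A$ is nonincreasing in $\pi$.

For each attainable bound $\omega\in\{\alpha_c,\gamma_c\}$, consider also the problem with the share of $c$ frozen at $\omega$. The other children then form a regular node with inflow $(1-\omega)y$ and bounds divided by $1-\omega$. Let $\theta_\omega(y)$ and $P_\omega(y)$ be its threshold and marginal cost. Both are curves, by Lemma 5.

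By (5), the auxiliary problem has two kinds of regime.

- The child $c$ is high when $\pi\le\theta_{\gamma_c}(y)$ and low when $\pi\ge\theta_{\alpha_c}(y)$, where we omit unattainable bounds. In these cases $\Phi=\omega\pi+(1-\omega)P_\omega(y)$, and the other statuses are those of the frozen problem.
- Otherwise $c$ is free, and $\Phi$ is given by (9) with $\theta=\pi$. The status of another child $e$ is determined by comparing $\pi$ with $P_e(\alpha_ey)$ and $P_e(\gamma_ey)$.

These formulas show that $\Phi$ is piecewise affine, strictly increasing in $\pi$, and nondecreasing in $y$. The actual allocation solves the auxiliary problem with $\pi=P_c(y_c)$, so

$$
y_c=A(y,\pi),\qquad P(y)=\Phi(y,\pi).
$$

For (a), the function $t\mapsto t-\tilde P_c(A(y,t))$ is strictly increasing. It vanishes at the new marginal cost $\tilde\pi$ of the child, and at $t=\pi$ it equals $P_c(y_c)-\tilde P_c(y_c)$. So $\tilde\pi-\pi$ has the sign of $\tilde P_c(y_c)-P_c(y_c)$. Applying $\Phi(y,\cdot)$ proves (a).

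For (b), let $q$ range over the at most $2d$ curves

$$
\theta_{\alpha_c}(y),\qquad \theta_{\gamma_c}(y),\qquad P_e(\alpha_ey),\qquad P_e(\gamma_ey)\qquad(e\ne c),
$$

and put $H(y)=\Phi(y,q(y))$. Each $H$ is a curve, and $P(y)-H(y)$ has the sign of $\pi-q(y)$.

Take the common refinement of the partitions that Lemma 5 gives for the frozen problems, and cut it at the breakpoints of every $q$. This gives $O(d^2S)$ intervals. The description of the regimes shows that the signs and the interval determine all statuses.

On each interval, the signs of the differences between a given $q$ and the others change $O(d)$ times. Between these changes, $H$ is affine. So $|H|=O(d^3S)$. ∎

We now fix $D=C_1m^3$, with $C_1$ an absolute constant. We choose $C_1$ so that $D\ge\max\{4m,18\}$ and all the interval and piece counts in Lemmas 5 and 6 are at most $DS$.

### 4.3 Counting sign changes

Fix an internal node $u$ with $n$ leaves below it. Descend from $u$, always moving to a child with the most leaves. List the resulting path from the bottom as $u_0,\ldots,u_T=u$.

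The children off this path are *side children*. Each has at most $n/2$ leaves. Let $m_j$ be the total number of leaves of the side children of $u_j$, and let $S_j$ be the total number of pieces of their curves. Put $m_0=S_0=1$. The *size* of an index interval $[a,b]$ is $m_a+\cdots+m_b$, so $[0,T]$ has size $n$.

At each $u_j$ with $j\ge1$, apply Lemma 6 with distinguished child $u_{j-1}$. There are at most $4m\le D$ test curves along the whole path.

If we replace the marginal cost of $u_a$ by a curve $P$, we write $P^{(b)}$ for the resulting curve at $u_b$. For two curves $P$ and $Q$, let $\chi(P,Q)$ be the number of maximal intervals on which $\operatorname{sign}(P-Q)$ is constant. Define

$$
S(W)=\max\sum_{j=a}^bS_j,\qquad X(W)=\max\chi(P^{(b)},Q).
$$

Both maxima range over intervals $[a,b]$ of size at most $W$. The second also ranges over curves $P$ placed at $u_a$ with $|P|\le DS_a$, and curves $Q$ with $|Q|\le DS_b$. Both quantities are zero for $W<1$.

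**Patterns.** Fix such $a$, $b$, and $P$. The *pattern* at an inflow to $u_b$ records the statuses of the children of $u_{a+1},\ldots,u_b$, and the piece in use of $P$ and of each side curve. If two inflows have the same pattern, then $P^{(b)}$ is affine between them. This follows by applying interpolation from the bottom up.

By Lemma 6(b), the pattern is determined by two kinds of data:

1. the pieces in use of $P$ and of the side curves, and the intervals in the partitions of Lemma 6(b);
2. the signs of $P^{(j)}(y_j)-H(y_j)$, where $a<j\le b$, $y_j$ is the flow into $u_j$, and $H$ is a test curve at $u_j$.

Along an increasing sequence of inflows, all flows increase. So data of the first kind change at most $2DS(W)$ times in total, and each test sign changes at most $X(W)$ times.

Take one point inside each piece of $P^{(b)}$. Consecutive points have different patterns, so

$$
|P^{(b)}|\le3D\big(S(W)+X(W)\big). \tag{10}
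$$

The next lemma is the main step. At points where $P^{(b)}$ meets $Q$, the changes of a test sign can be counted from either end of the path, and we use the nearer end.

**Lemma 7.** *For $W\ge1$, we have $X(W)\le D^3\big(S(W)+X(W/2)\big)$.*

*Proof.* Fix $a,b,P,Q$ as in the definition of $X(W)$. Let $\nu(\epsilon)$ be the number of solutions of

$$
P^{(b)}(y)=Q(y)+\epsilon. \tag{11}
$$

Choose a point in each maximal interval of constant sign of $P^{(b)}-Q$. For small $\epsilon>0$, this difference crosses $\epsilon$ or $-\epsilon$ between any two consecutive chosen points. Hence

$$
\chi(P^{(b)},Q)\le1+\nu(\epsilon)+\nu(-\epsilon).
$$

It suffices to bound $\nu(\epsilon)$ when (11) holds on no interval of positive length, which excludes only finitely many $\epsilon$. Consecutive solutions then differ in their pattern or in the piece of $Q$.

Choose $e\in[a,b]$ so that $[a,e-1]$ and $[e+1,b]$ both have size at most $W/2$. We count the changes along the increasing sequence of solutions.

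*Pieces and partitions.* Data of the first kind, together with the piece of $Q$, change at most $3DS(W)$ times.

*Tests below $u_e$.* For $j<e$, a test sign at $u_j$ changes at most $\chi(P^{(j)},H)\le X(W/2)$ times.

*Tests above $u_e$.* For $j>e$, place the test curve $H$ at $u_j$. Applying Lemma 6(a) at $u_{j+1},\ldots,u_b$ gives

$$
\operatorname{sign}\big(H(y_j)-P^{(j)}(y_j)\big)=\operatorname{sign}\big(H^{(b)}(y)-P^{(b)}(y)\big).
$$

At a solution of (11), the right side is the sign of $H^{(b)}(y)-Q(y)-\epsilon$. This expression does not involve the path below $u_j$. Since $[j,b]$ has size at most $W/2$, the sign changes at most $\chi(H^{(b)},Q+\epsilon)\le X(W/2)$ times.

*The node $u_e$.* If $e>a$, we count the status changes of its children directly. By Lemma 5 and (10), their number is at most

$$
D\big(S_e+|P^{(e-1)}|\big)\le DS(W)+3D^2\big(S(W)+X(W/2)\big).
$$

There are at most $D$ tests. Adding the four counts gives

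$$
\nu(\epsilon)\le8D^2\big(S(W)+X(W/2)\big).
$$

The lemma follows, since $D\ge17$. ∎

### 4.4 Complexity

Put $K=8\log D$, so that $2^K=D^8$. We show by induction on $n$ that a node $u$ with $n$ leaves has $|P_u|\le n^K$. This is immediate for a leaf.

For an internal node, apply the induction hypothesis to the side children. Since each has at most $n/2$ leaves, we get

$$
S(W)\le W^K,\qquad S(n)\le n(n/2)^{K-1}=2(n/2)^K.
$$

Iterating Lemma 7 with the first inequality gives $X(W)\le2D^3W^K$. Applying the lemma at $W=n$ with the second inequality then gives

$$
X(n)\le D^3(2+2D^3)(n/2)^K\le4D^6(n/2)^K.
$$

Finally, (10) applied to the whole path yields

$$
|P_u|\le3D(2+4D^6)(n/2)^K\le D^8(n/2)^K=n^K .
$$

This completes the induction.

By Lemma 5, the allocation at each internal node has at most $Dm^K$ pieces as a function of its inflow. Every inflow increases with $\lambda$, so each breakpoint is passed at most once. There are fewer than $m$ internal nodes, and therefore

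$$
N\le Dm^{K+1}=m^{O(\log m)}.
$$

This proves Theorem 2. ∎

## 5 Extensions and variations

**Explicit control with one state.** Consider the problem

$$
\begin{array}{ll}
\text{minimize}&\displaystyle \frac{y_0^2}{2w_0}+\sum_{t=1}^T\Big(\frac{x_t^2}{2w_t}-v_tx_t\Big)\\[2mm]
\text{subject to}&y_{t-1}=y_t-x_t,\quad a_ty_t\le x_t\le b_ty_t,\quad t=1,\ldots,T,
\end{array}
$$

with initial state $y_T=\lambda\ge0$, weights $w_t>0$, and $0\le a_t<b_t\le1$. It describes selling a position over $T$ periods, with limits on the fraction sold in each period.

This is the flow problem on a chain. By §3.5 and Theorem 2, the worst-case number of quadratic pieces of its value function is $T^{\Theta(\log T)}$. So an explicit solution that lists its regions, in the sense of [14], can have superpolynomial size with one state and one input.

**Moving the input.** Since $R(z+t\mathbf 1)=R(z)+t$, lowering $\kappa$ is equivalent, up to translation, to moving $v$ along $\mathbf 1$ with $\kappa$ fixed. The lower bounds therefore also apply to warm starts that trace the projection along the line from one input to the next.

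**Balanced trees.** Suppose all leaves have the same depth, and every node at depth $t$ has $d_t\ge2$ children. Lemma 5 multiplies the number of pieces by $O(d_t^3)$ at that depth. Since $\prod_td_t=m$, it follows that $N=m^{O(1)}$. So Theorem 1 cannot hold for such trees.

**Remaining cases.** We have not determined the best constant in the exponent. We also do not know whether unbalanced trees with equally likely scenarios can have superpolynomial paths. For that class, at level $1/2$, our bounds are $\Omega(m^2)$ and $m^{O(\log m)}$.
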